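# Hardness of projection onto the perfect matching polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank-Wolfe (FW) methods rest on the premise that minimizing a linear function over a polytope is easier than projecting onto it. The perfect matching polytope is a standard example. We prove two hardness results that support the premise for this polytope. First, unless $\mathrm{P}\subseteq\text{quasi-NC}$, no parallel algorithm of polylogarithmic depth can find its minimum-norm point to within distance $m^{1/2-\delta}$, for any fixed $\delta>0$, even for planar graphs with $m$ edges and maximum degree three. On such graphs linear minimization with polynomially bounded integer weights is in NC, and FW reaches distance $\sqrt m/\mathrm{polylog}(m)$ in NC. Second, the constraints $x_e\le\frac12$ turn the perfect matching polytope into a general linear program, with only a linear increase in size. It follows that high-accuracy projection in a diagonally weighted norm is as hard as linear programming, and that the dominant of the polytope can have facets with exponentially large coefficients.

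## 1 Introduction

Let $G=(V,E)$ be a graph with $m$ edges that has a perfect matching, and let $P(G)\subset\mathbb R^E$ be the convex hull of its perfect matchings. We study the projection problem

$$
\min_{x\in P(G)}\|x-z\|^2 \tag{1}
$$

and denote its solution for $z=0$ by $x^*(G)$. The Frank-Wolfe method [12, 19] solves such problems through a *min-oracle*, which returns a perfect matching of minimum weight. The polytope $P(G)$ is a textbook case for this approach: the oracle is Edmonds' algorithm [10], whereas every extended formulation is exponentially large in the worst case [25].

These facts do not show that projection is the harder task. Combettes and Pokutta [4] compare the two tasks on several sets, by comparing known algorithms. Woodstock [27] proves that high-precision linear minimization is never slower than projection. Oracle lower bounds [19, 7] apply only to algorithms that access the problem in a prescribed way.

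The last restriction matters. Kolmogorov [20] obtains large speed-ups for simplices, paths in a DAG and perfect matchings by using *self-reducible oracles*, which run the combinatorial solver on modified instances. One may ask how far this idea can go. If the solver can be called on any graphs we like, can the long sequence of FW steps be replaced by a few calls? For bipartite graphs the answer is yes, and a single call on a larger graph is enough (Proposition 1). We show that for general graphs the answer is no, under a standard complexity assumption.

Our main result is a reduction from the evaluation of Boolean circuits to the approximation of $x^*(G)$. The input of the latter problem is just a graph and contains no numbers. The reduction has quasi-polynomial size, and it has the following consequences.

- Unless $\mathrm P\subseteq\text{quasi-NC}$, a point within distance $m^{1/2-\delta}$ of $x^*(G)$ cannot be computed in polylogarithmic depth, even for planar graphs of maximum degree three. Note that the origin is within distance $\sqrt m$. For planar graphs the min-oracle with polynomially bounded integer weights is in NC.
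- FW reaches distance $\varepsilon\sqrt m$ after $\lceil\varepsilon^{-2}\rceil$ oracle calls. No algorithm with quasi-polynomial work can replace this by depth $\varepsilon^{-\gamma}\,\mathrm{polylog}(m/\varepsilon)$ for every $\gamma>0$, unless every problem in P can be solved in depth $n^{\gamma'}$ for every $\gamma'>0$ with quasi-polynomial work.
- Both statements cover algorithms that call the min-oracle on arbitrary graphs with weights given in unary, if the assumptions are made for randomized algorithms. They also extend to entropic regularization.

For specially built sets, such as linear images of a cube, it is easy to make projection hard and linear minimization trivial. We are not aware of an earlier separation for the perfect matching polytope.

Our second contribution concerns sequential time. Self-reducible oracles for matchings fix variables to 0 or 1. We show that fixing variables to $\frac12$, or bounding all of them by $\frac12$, produces an arbitrary linear program, with a linear increase in size. Thus high-accuracy projection onto $P(G)$ in a diagonally weighted norm is as hard as general linear programming. For bipartite graphs with polynomially bounded data the same problem takes almost-linear time [3]. We also obtain facets of the dominant $P(G)+\mathbb R^E_+$ with prescribed coefficients, including exponentially large ones. Cunningham and Green-Krótki [5] showed earlier that the coefficients of such a facet can include $1,\dots,n$. Integrality properties of intersections of $P(G)$ with boxes are studied in [15].

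Both contributions rely on a gadget built from a 5-cycle. It implements the equal-flow constraints used by Itai [18] and by Ding, Kyng and Zhang [8] to reduce linear programming to two-commodity flow. Universality theorems of a similar kind are known for 3-way transportation polytopes [6] and for LP relaxations of NP-hard problems [24]. The main result also needs a linear encoding of circuits that tolerates errors. We obtain it from the sum-check protocol [22], in the manner of Fortnow and Lund [11] and Goldwasser, Kalai and Rothblum [14].

Section 2 fixes notation and gives the upper bounds. Section 3 describes the gadget. Section 4 treats Euclidean projection, Section 5 treats capacities and weighted norms, and Section 6 lists open questions. Proofs are given in the appendices.

## 2 Background and preliminaries

A graph is *subcubic* if its maximum degree is at most three. The norm $\|\cdot\|$ is Euclidean, and logarithms are binary. For a bipartite multigraph $H$ the polytope $P(H)$ is described by non-negativity and the degree equations.

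A *parallel algorithm* is a family of Boolean circuits of bounded fan-in that is uniform in polylogarithmic space. Its *work* is the size of the circuit. The class quasi-NC consists of problems solvable with polylogarithmic depth and quasi-polynomial work. We use the following known facts.

[F1] For integer weights given in unary, a minimum-weight perfect matching can be found in randomized NC [23], and in NC if the graph is planar [1, 26].

[F2] A computation in space $s\ge\log n$ can be performed with depth $O(s^2)$ and work $2^{O(s)}$ [2].

[F3] Evaluating a Boolean circuit is P-complete under logarithmic-space reductions [21], and so is the feasibility of a linear program [9].

### 2.1 Algorithms

The next proposition records what can be done with the min-oracle. Part (a) is the usual FW bound. Part (b) uses the discretization idea of Hochbaum and Shanthikumar [17]. Proofs are in Appendix A.

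**Proposition 1.** *(a) For any $G$, a point within distance $\sqrt{m/T}$ of $x^*(G)$ can be found with $T$ successive calls to the min-oracle for $G$, with weights in $\{0,\dots,T\}$.*

*(b) Let $G$ be bipartite, let $K$ be a positive integer and let $z\in\frac1K\mathbb Z^E$. A point within distance $\sqrt m/(2K)$ of the solution of (1) can be found with one call to the min-oracle for a bipartite graph with $O(mK^2)$ edges and integer weights of magnitude $O(K+K\|z\|_\infty)$.*

In particular, for bipartite graphs $x^*(G)$ can be approximated to inverse-polynomial accuracy in randomized NC.

### 2.2 Triple systems

A *triple system* $\Sigma$ has non-negative variables $s_i$ and equations of the form

$$
\text{term}+\text{term}+\text{term}=1,
$$

where each term is a variable or the constant 0. Repetitions are allowed, and every variable must occur somewhere. We write $q$ for the number of equations and $\Delta\ge1$ for a bound on the number of occurrences of a variable. For $s\ge0$, let $\mathrm{err}(s)$ be the sum of the absolute residuals of all equations.

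## 3 Encoding triple systems by perfect matchings

Given $\Sigma$, we construct a multigraph $G_0=(V_0,E_0)$ and a set $R\subseteq E_0$ of *pinned* edges. Pinned edges are meant to have value $\frac12$, and a term with value $s$ is meant to be represented by the edge value $(1-s)/2$.

**Wires.** List every equation twice. For each listed equation create a left vertex and a right vertex, and join them by three parallel edges, one for each term. We call these edges *wires*. Under the intended representation, the degree equation at either vertex is the given equation.

**Junctions.** We cut wires into *segments* by inserting junctions. Let $uw$ and $u'w'$ be segments of two different wires, with left ends $u$ and $u'$. A junction replaces them by the following graph with eight new vertices.

```
 u ──── v1 ──── v0 ──── v4 ──── b ──── w'
         │               │      │
         │               │      c
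         │               │      │
 u' ─── v2 ──────────── v3 ──── a ──── w
```

The first wire now has segments $uv_1$ and $aw$ in place of $uw$. The second has $u'v_2$ and $bw'$ in place of $u'w'$. Edges $v_0v_1$ and $ac$ are pinned. If the two wires belong to the same variable, the junction is called a *tie*, and $v_2v_3$ is pinned as well. We will see that a junction passes both values through, and that a tie also makes them equal.

**Layouts.** We place junctions in one of two ways.

- *Sparse layout.* Order the wires of each variable, and insert one tie for every two consecutive wires.
- *Planar layout.* Draw the wires on horizontal tracks, with the three wires of an equation on adjacent tracks. Reverse the order of the tracks twice by swapping neighbours, so that every two wires cross exactly twice and end in their original order. Insert a junction at every crossing.

Finally, pin the first segment of every wire whose term is the constant 0. For a variable $i$ let $e_i$ be the first segment of its first wire. Define

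$$
s_i(x)=\max\{0,\,1-2x_{e_i}\},\qquad \mathrm{viol}(x)=\sum_{e\in R}\left|x_e-\tfrac12\right|,\qquad m_0=|E_0| .
$$

The following theorem is proved in Appendix B.

**Theorem 2.** *In both layouts $G_0$ is subcubic, has a perfect matching, and can be constructed in logarithmic space.*

*(a) The map $x\mapsto s(x)$ is a bijection from $\{x\in P(G_0):\mathrm{viol}(x)=0\}$ onto the set of solutions of $\Sigma$. On this set $s_i(x)=1-2x_{e_i}$.*

*(b) Every $x\in P(G_0)$ satisfies $\mathrm{err}(s(x))\le12\Delta\cdot\mathrm{viol}(x)$.*

*(c) The sparse layout has $m_0\le72q$ and can be constructed in linear time. In this layout, $x\in P(G_0)$ and $\mathrm{viol}(x)=0$ imply $x\in[0,\frac12]^{E_0}$.*

*(d) The planar layout gives a planar graph with $m_0=O(q^2)$.*

**Subdivision.** For $\ell\ge1$ let $G_\ell$ be obtained by replacing every pinned edge $e$ with a path of $2\ell+1$ edges. We identify $e$ with the first edge of its path, and let $N$ be the set of the remaining $2\ell|R|$ path edges. The graph $G_\ell$ is simple, since the only parallel edges of $G_0$ are uncut wires, and these are pinned.

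Each perfect matching of $G_0$ extends uniquely to $G_\ell$, and all perfect matchings of $G_\ell$ arise in this way. Hence $P(G_\ell)=\{x^\ell:x\in P(G_0)\}$, where $x^\ell$ alternates between $x_e$ and $1-x_e$ along the path of $e$. Put $\rho(y)=\|y_N-\frac12\mathbf 1\|$. Then

$$
\rho(x^\ell)^2=2\ell\sum_{e\in R}\left(x_e-\tfrac12\right)^2,\qquad
\|x^\ell\|^2=\|x\|^2+\frac{\ell|R|}{2}+\rho(x^\ell)^2 . \tag{2}
$$

So the Euclidean norm itself enforces the pins, with a strength that grows with $\ell$.

**Remark 1.** The proof shows that $P(G_\ell)$ is affinely isomorphic to the perfect matching polytope of a bipartite multigraph. Its min-oracle is therefore a bipartite matching problem, and each face is obtained by setting coordinates to zero. In particular, the in-face oracles needed by decomposition-invariant FW methods [13, 20] are easy on our instances.

## 4 Euclidean projection

Subdivision enforces the pins only up to an error that is inverse polynomial in $\ell$. The usual encoding of a circuit by linear inequalities can double this error at every gate, so it cannot be used here. We use the encoding below instead. Circuits consist of constants and NAND gates, and the last gate is the output.

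**Proposition 3.** *Given a circuit with $S\ge2$ gates, one can construct in space $O(\log^2S)$ an integer $Z=2^{O(\log^2S)}$ and a triple system with $q\le Z\cdot S^{O(1)}$ and $\Delta\le S^{O(1)}$ such that:*

*(a) if the output is 0, the system has a solution;*

*(b) if the output is 1, then $\mathrm{err}(s)\ge Z/4$ for every $s\ge0$.*

This is a linear programming version of the small-space interactive proofs for P in [11, 14]. We give a full proof in Appendix C, because we need the average residual to be at least $S^{-O(1)}$ although the system has quasi-polynomial size.

We can now state the main result.

**Theorem 4.** *There is an absolute constant $c_0$ with the following property. Given a circuit with $S\ge2$ gates, one can construct in space $O(\log^2S)$ a subcubic graph $G$ with a perfect matching and $m=2^{O(\log^2S)}$ edges, a set of edges $N$, and an integer $\tau^2$, such that*

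$$
\left\|x^*(G)_N-\tfrac12\mathbf 1\right\|\ \begin{cases}\le\tau&\text{if the output is }0,\\ \ge4\tau&\text{if the output is }1.\end{cases}
$$

*One can ensure either of the following:*

*(a) $\tau\ge S^{-c_0}\sqrt m$;*

*(b) $G$ is planar and $\tau\ge m^{1/2-\delta}$, where $\delta>0$ is any fixed constant (on which the $O(\cdot)$ bounds then depend).*

**Corollary 5.** *(a) Fix $\delta>0$. If a point within distance $m^{1/2-\delta}$ of $x^*(G)$ can be computed in quasi-NC for planar subcubic graphs, then $\mathrm P\subseteq\text{quasi-NC}$.*

*(b) Suppose that for subcubic graphs a point within distance $\varepsilon\sqrt m$ of $x^*(G)$ can be computed with depth $\varepsilon^{-\gamma}\,\mathrm{polylog}(m/\varepsilon)$ and work quasi-polynomial in $m/\varepsilon$. Then circuits with $S$ gates can be evaluated with depth $S^{c_0\gamma}\,\mathrm{polylog}(S)$ and quasi-polynomial work.*

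*(c) Suppose that the algorithms in (a) and (b) may also call the min-oracle, in unit depth, on any graphs with weights in unary, with the size of the queries counted as work. Then the same conclusions hold with randomized algorithms.*

Both statements are proved in Appendix D. Compare them with Proposition 1. On planar graphs FW attains distance $\sqrt m/\log^kn$ in NC for every fixed $k$, where $n=|V|$. By part (a), an improvement by any fixed power of $m$ is unlikely. Parts (b) and (c) give a conditional polynomial lower bound, in terms of $1/\varepsilon$, on the number of rounds of oracle calls. This bound holds however the queried graphs are contracted or expanded.

**Remark 2.** The squared norm can be replaced by $\sum_e\varphi(x_e)$ for any fixed continuous strongly convex function $\varphi$ on $[0,1]$, for example $\varphi(t)=t\log t$. Theorem 4 and Corollary 5 then hold for the minimizer of this function over $P(G)$ (Appendix D.3).

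## 5 Capacities and weighted projections

We now turn to sequential complexity. Consider a polytope

$$
Q=\{y\in\mathbb R^d:\ Ay=b,\ 0\le y\le2^r\}, \tag{3}
$$

where $A\in\mathbb Z^{p\times d}$, $b\in\mathbb Z^p$, and $r\ge0$ is an integer. Its *size* $L$ is $d+p+r$ plus the total bit length of the non-zero entries of $A$ and $b$. Let $U=1+\max_i(|b_i|+\sum_j|A_{ij}|)$.

**Theorem 6.** *Given (3), one can construct in time $O(L)$ a subcubic graph $G$ with $O(L)$ edges, distinct edges $f_1,\dots,f_d$ and a power of two $\lambda$ such that*

$$
x\mapsto\lambda\cdot(x_{f_1},\dots,x_{f_d})
$$

*is a bijection from $P(G)\cap[0,\frac12]^E$ onto $Q$.*

A *fractional packing* of perfect matchings assigns them non-negative weights so that each edge has total weight at most one. Its value is the sum of the weights.

**Corollary 7.** *(a) Deciding whether a subcubic graph has a fractional packing of perfect matchings of value 2 is P-complete. Feasibility of an arbitrary system $Ay=b$, $y\ge0$ with integer data reduces to it in linear time.*

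*(b) Suppose that, for subcubic graphs and weights $c_e\in\{1,M\}$, the minimizer of $\sum_ec_e(x_e-\frac12)^2$ over $P(G)$ can be found to within distance $1/M$ in time $T(m,\log M)$. Then for every non-empty $Q$ of the form (3) and $\varepsilon\in(0,1)$, a point violating each constraint by at most $\varepsilon$ can be found in time*

$$
T\big(O(L),\,O(r+\log(LU/\varepsilon))\big)
$$

*plus $O(L)$ arithmetic operations.*

*(c) For all positive integers $a_1,\dots,a_d$ there is a subcubic graph with $O(\sum_j\log(a_j+1))$ edges such that some facet inequality of $P(G)+\mathbb R^E_+$ has, on $d$ of the edges, coefficients equal to a positive multiple of $(a_1,\dots,a_d)$. In particular, the ratio of two non-zero coefficients of a facet can be $2^{\Omega(m)}$.*

Proofs are in Appendix E. By Remark 1 and [3], the min-oracle for the graphs in part (b) takes almost-linear time when its weights are polynomially bounded integers. A weighted projection algorithm of the same speed would solve all sparse linear programs with polynomially bounded data and solutions to inverse-polynomial accuracy in almost-linear time.

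## 6 Conclusions and discussion

For bipartite graphs, projection can be reduced to a single matching computation. For general graphs, under the assumptions above, a long sequence of matching computations is unavoidable even if the algorithm sees the whole graph and can modify it freely. Self-reducible oracles can make the steps of an FW method much cheaper, but they cannot make the number of rounds polylogarithmic.

Three questions remain open here. First, the reduction in Theorem 4 has quasi-polynomial size, so we have not proved P-hardness of Euclidean projection under logarithmic-space reductions. Second, we have not optimized $c_0$, and there is a gap between the exponent $1/c_0$ in Corollary 5(b) and the exponent 2 achieved by FW. Third, our sequential hardness result needs weights. Simulating them by subdivision increases the size of the graph, so the result does not exclude an almost-linear time algorithm for the unweighted problem (1).

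## A Upper bounds: proof of Proposition 1

**(a)** Write $x^*=x^*(G)$. Let $s_{t+1}$ be a vertex of $P(G)$ minimizing $\langle s_1+\dots+s_t,\,s\rangle$, for $t=0,\dots,T-1$. Put $y_t=\sum_{i\le t}(s_i-x^*)$. Then

$$
\langle y_t,s_{t+1}-x^*\rangle=\Big\langle\sum_{i\le t}s_i,\ s_{t+1}-x^*\Big\rangle-t\,\langle x^*,s_{t+1}-x^*\rangle\le0,
$$

by the choice of $s_{t+1}$ and the optimality of $x^*$. Thus $\|y_{t+1}\|^2\le\|y_t\|^2+m$. The average of $s_1,\dots,s_T$ is at distance $\|y_T\|/T\le\sqrt{m/T}$ from $x^*$.

**(b)** Let $f(x)=\|x-z\|^2$, and let $\tilde f$ be obtained by interpolating each term $(x_e-z_e)^2$ linearly between multiples of $1/K$. Then $0\le\tilde f-f\le m/(4K^2)$. By strong convexity, a minimizer of $\tilde f$ over $P(G)$ is within distance $\sqrt m/(2K)$ of the minimizer of $f$.

Replace each edge $e$ by $K$ copies, where copy $j$ has cost $2j-1-2Kz_e$. By total unimodularity, minimizing $\tilde f$ amounts to choosing a cheapest set of copies in which every vertex has degree $K$.

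This is a perfect matching problem. Make $K$ clones of each vertex. For each copy of an edge $uv$ create two vertices joined by an edge of cost 0. Join the first to all clones of $u$, at the cost of the copy, and join the second to all clones of $v$, at cost 0. The resulting graph is bipartite and has $O(mK^2)$ edges. ∎

## B Analysis of the encoding: proof of Theorem 2

### B.1 The polytope of $G_0$

Let $X$ consist of the left vertices of the listed equations and the vertices $a,b$ of all junctions. The set $X$ is independent. The components of $G_0-X$ are the right vertices, the vertices $c$, and the 5-cycles. There are exactly $|X|$ of them, and all are odd.

A perfect matching must join every odd component to $X$. By counting, it uses exactly one edge leaving each component. Let $H$ be the bipartite multigraph obtained by contracting the 5-cycles. A 5-cycle with one vertex removed has a unique perfect matching, so the perfect matchings of $G_0$ and $H$ are in bijection.

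For one junction, write

$$
p_1=x_{uv_1},\qquad p_2=x_{u'v_2},\qquad p_3=x_{v_3a},\qquad p_4=x_{v_4b},
$$

where $u,u',w,w'$ now denote its neighbours in the final graph. Checking the four ways to leave the cycle gives, for every perfect matching,

$$
x_{v_0v_1}=p_2+p_4,\quad x_{v_1v_2}=p_3,\quad x_{v_2v_3}=p_1+p_4,\quad x_{v_3v_4}=p_2,\quad x_{v_4v_0}=p_1+p_3. \tag{4}
$$

Therefore $P(G_0)$ consists of the non-negative solutions of the degree equations of $H$, extended to the cycle edges by (4).

This set is non-empty: put $\frac13$ on every segment, $p_3=p_4=\frac16$, and $x_{ac}=x_{bc}=\frac12$. So $G_0$ has a perfect matching. It is subcubic by inspection.

### B.2 One junction

Let $x\in P(G_0)$. For a junction $J$ put

$$
\alpha=x_{v_0v_1}-\tfrac12,\qquad\beta=x_{ac}-\tfrac12,\qquad\gamma=x_{v_2v_3}-\tfrac12 .
$$

Let $\nu_J=|\alpha|+|\beta|+|\gamma|$ if $J$ is a tie, and $\nu_J=|\alpha|+|\beta|$ otherwise. By (4) and the degree equations, we have $p_2+p_4=\frac12+\alpha$, $p_1+p_3=\frac12-\alpha$ and $x_{bc}=\frac12-\beta$. Hence

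$$
x_{aw}=p_1+\alpha-\beta,\qquad x_{bw'}=p_2-\alpha+\beta,\qquad p_1-p_2=\gamma-\alpha,\qquad p_1,p_2\le\tfrac12+|\alpha|. \tag{5}
$$

In particular, consecutive segments of a wire at $J$ differ by at most $\nu_J$. If $J$ is a tie, any two of its four segments differ by at most $2\nu_J$.

### B.3 Parts (a)–(d)

**(b)** For a variable $i$, let $V_i$ be the sum of $\nu_J$ over all junctions on its wires. Call two segments of these wires adjacent if they are consecutive on a wire or meet at a tie. In both layouts this adjacency graph is connected, and a shortest path in it uses each junction at most once. So any two segments of variable $i$ differ by at most $2V_i$.

Every wire of $i$ meets a junction, because the equations were listed twice. By (5) we have $x_{e_i}\le\frac12+V_i$, and so $|s_i(x)-(1-2x_{e_i})|\le2V_i$. Consequently, the first segment $f$ of any wire of $i$ satisfies

$$
|s_i(x)-(1-2x_f)|\le6V_i .
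$$

If $f$ is the first segment of a wire for the constant 0, then $f\in R$ and $|1-2x_f|=2|x_f-\frac12|$.

The degree equation at the left vertex of an equation says that the three numbers $1-2x_f$ sum to 1. Sum the above bounds over one copy of each equation, and use $\sum_iV_i\le2\sum_J\nu_J$. This gives $\mathrm{err}(s(x))\le12\Delta\cdot\mathrm{viol}(x)$.

**(a)** Suppose that $\mathrm{viol}(x)=0$. By the above, $s(x)$ solves $\Sigma$, and every segment of a term with value $s$ carries $(1-s)/2$. Also $p_3=\frac12-p_1$, $p_4=\frac12-p_2$ and $x_{ac}=x_{bc}=\frac12$ at every junction. Together with (4), this determines $x$ from $s(x)$.

Conversely, let $s$ solve $\Sigma$, so that all $s_i\in[0,1]$. Define $x$ by the formulas just given. Then $x$ is non-negative and satisfies the degree equations of $H$, so $x\in P(G_0)$. By (4), $x_{v_0v_1}=\frac12$ at every junction and $x_{v_2v_3}=p_1+\frac12-p_2=\frac12$ at every tie. Thus $\mathrm{viol}(x)=0$ and $s(x)=s$.

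**(c)** There are $6q$ wires and at most $6q$ junctions, and each junction adds 11 edges. All junctions are ties, so the values found in part (a) are at most $\frac12$.

**(d)** There are $O(q^2)$ junctions. The picture in Section 3 is planar, and its four outer edges appear in the cyclic order $u,u',w,w'$. Up to reflection, this is their order at a crossing. So $G_0$ is planar.

Both layouts are specified by counters and comparisons of variable names, which needs logarithmic space. The sparse layout takes linear time after grouping the wires by variable. ∎

## C Encoding circuits: proof of Proposition 3

### C.1 A game

Number the gates $1,\dots,S$ in topological order, and let $\omega_i\in\{0,1\}$ be the value of gate $i$. Give the gates distinct addresses in $\{0,1\}^k$, where $k=\lceil\log S\rceil$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge2k(S+1)$, and put $Z=|\mathbb F|^k$.

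Let $\chi_i$ be the multilinear polynomial over $\mathbb F$ that equals 1 at the address of gate $i$ and 0 elsewhere on $\{0,1\}^k$. Define

$$
W_i=\sum_{j\le i}\omega_j\chi_j\qquad(0\le i\le S).
$$

For $i<S$ let $a^i,b^i$ be the addresses of the inputs of gate $i+1$. If that gate is a constant, use the address of gate 1 for both. Let $a^S=b^S$ be the address of gate $S$.

A *state* is a tuple $(i,j,z,c)$ with $0\le i\le S$, $0\le j\le k$, $z\in\mathbb F^k$ and $c=(c_0,c_1,c_2)\in\mathbb F^3$. It has three associated points

$$
\pi^0=z,\qquad\pi^1=(z_1,\dots,z_j,a^i_{j+1},\dots,a^i_k),\qquad\pi^2=(z_1,\dots,z_j,b^i_{j+1},\dots,b^i_k).
$$

The state is *true* if $W_i(\pi^h)=c_h$ for $h=0,1,2$, and *false* otherwise. A single player, who maximizes the expected payoff, moves as follows.

1. If $j<k$, the player chooses $d\in\mathbb F^3$, and then $t\in\mathbb F$ is drawn uniformly. The next state is $(i,j+1,z',c')$. Here $z'$ is $z$ with coordinate $j+1$ replaced by $t$, and $c'_h=c_h+d_h(t-\pi^h_{j+1})$.
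2. If $j=k$ and $c_0,c_1,c_2$ are not all equal, the game ends with payoff 0.
3. If $j=k$, $c_0=c_1=c_2$ and $i=0$, the game ends. The payoff is 1 if $c_0=0$, and 0 otherwise.
4. If $j=k$, $c_0=c_1=c_2$ and $i>0$, the player chooses $\beta,\beta'\in\{0,1\}$. Let $\omega$ be the output of gate $i$ on these inputs (or its value, if it is a constant). The next state is $(i-1,0,z,(c_0-\omega\chi_i(z),\beta,\beta'))$.

For each $z\in\mathbb F^k$ there is also a *root*, at which the player chooses $c_0\in\mathbb F$ and moves to $(S,0,z,(c_0,1,1))$.

From a true state the player can stay in true states. In move 1 the player chooses the slopes of $W_i$ in coordinate $j+1$ at the three points. In move 4 the player chooses $\beta=W_{i-1}(a^{i-1})$ and $\beta'=W_{i-1}(b^{i-1})$. Call this the *honest* strategy. It ends with payoff 1.

Now consider a false state. In move 1, one of the three affine functions proposed by the player differs from the corresponding restriction of $W_i$. The two agree for at most one $t$, so the next state is true with probability at most $1/|\mathbb F|$. In move 4 the next state is always false: if it were true, then $\omega=\omega_i$ and hence $W_i(z)=c_0$. A false final state has payoff 0. There are at most $k(S+1)$ random moves, so a false state has value at most $\frac12$.

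If $\omega_S=0$, all successors of all roots are false, and every root has value at most $\frac12$. If $\omega_S=1$, every root has a true successor, which the honest strategy chooses.

### C.2 The triple system

The number of options in every choice and every random draw is a power of two. Replace each of them by a complete binary tree. We obtain a DAG in which each non-terminal node has two successors and is either a *max node* or an *average node*.

Give every tree node the vector $z$ of the state or root from which it hangs. A node is then specified by $z$ and $O(\log S)$ further bits, so there are at most $Z\cdot S^{O(1)}$ nodes. An arc changes at most one coordinate of $z$, so all in-degrees are at most $S^{O(1)}$.

For each node $v$ introduce variables $y_v,\bar y_v,h_v$ and the equations below. Each symbol $*$ stands for a new slack variable.

| node $v$ | equations of $v$ |
|---|---|
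| any | $y_v+\bar y_v+0=1$ and $h_v+h_v+\bar y_v=1$ |
| max node | $y_u+\bar y_v+*=1$ for each successor $u$ |
| average node with successors $u,u'$ | $h_u+h_{u'}+\bar y_v=1$ |
| terminal with payoff 1 | $y_v+0+0=1$ |
| root | $y_v+y_v+*=1$ |

The bounds on $q$ and $\Delta$ follow. The system can be written in space $O(\log^2S)$, since its description involves the wiring of the circuit but not the values of its NAND gates.

**(a)** If $\omega_S=0$, let $y_v$ be the value of the game at $v$, and put $\bar y_v=1-y_v$ and $h_v=y_v/2$. All equations can then be satisfied with non-negative slacks.

**(b)** Let $\omega_S=1$ and take any $s\ge0$. Let $\eta_v$ be the sum of the absolute residuals of the equations of $v$, so that $\mathrm{err}(s)=\sum_v\eta_v$. For every node $u$ we have $|2h_u-y_u|\le\eta_u$. For a max node $v$ and an average node $v$, respectively, we get

$$
y_u\le y_v+\eta_v,\qquad\qquad\tfrac12(y_u-\eta_u)+\tfrac12(y_{u'}-\eta_{u'})\le h_u+h_{u'}\le y_v+\eta_v .
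$$

Play the honest strategy from a uniformly random root. This gives a random path $v_0,\dots,v_n$ of fixed length, and

$$
\mathbb E[y_{v_{t+1}}-\eta_{v_{t+1}}]\le\mathbb E[y_{v_t}+\eta_{v_t}]\qquad(0\le t<n).
$$

Moreover, $y_{v_0}\le\frac12+\frac12\eta_{v_0}$ and $y_{v_n}\ge1-\eta_{v_n}$. Adding these inequalities gives

$$
1\le\tfrac12+2\,\mathbb E\sum_{t=0}^n\eta_{v_t}.
$$

The vector $z$ is uniform at the root and changes only when a coordinate is replaced by a fresh uniform element. So it is uniform at every step. A given node can be visited at only one step, and hence it is visited with probability at most $1/Z$. Therefore $\frac14\le\mathrm{err}(s)/Z$. ∎

## D Euclidean projection

### D.1 Proof of Theorem 4

Apply Theorem 2, with either layout, to the system from Proposition 3. Put

$$
\nu=\frac{Z}{48\Delta},\qquad\ell=\left\lceil\frac{8m_0^2}{\nu^2}\right\rceil,
$$

and consider $G_\ell$.

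If the output is 0, some $x\in P(G_0)$ has $\mathrm{viol}(x)=0$. By (2), $\|x^\ell\|^2\le m_0+\ell|R|/2$. The point $x^*(G_\ell)$ has no larger norm, so (2) gives $\rho(x^*(G_\ell))^2\le m_0$.

If the output is 1, Theorem 2(b) gives $\mathrm{viol}(x)\ge\nu$ for every $x\in P(G_0)$. By (2) and the Cauchy–Schwarz inequality,

$$
\rho(x^\ell)^2\ge2\ell\nu^2/m_0\ge16m_0 .
$$

Thus $G_\ell$ has the required gap with $\tau^2=m_0$.

**(a)** Use the sparse layout and take $G=G_\ell$. Then $m_0\le Z\cdot S^{O(1)}$, and so $\ell\le S^{O(1)}$. Since $m\le3\ell m_0$, we get $\tau\ge\sqrt{m/(3\ell)}\ge S^{-c_0}\sqrt m$ for a suitable integer $c_0$.

**(b)** Use the planar layout, and let $m_1=2^{O(\log^2S)}$ be the number of edges of $G_\ell$. Let $G$ be the disjoint union of $K=m_1^{\lceil1/(2\delta)\rceil}$ copies of $G_\ell$, and let $N$ be the union of their sets $N$. The polytope $P(G)$ is a product, so $x^*(G)$ consists of $K$ copies of $x^*(G_\ell)$. The gap therefore holds with $\tau^2=Km_0$. Finally,

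$$
m^{1/2-\delta}\le\sqrt{Km_1}\cdot K^{-\delta}\le\sqrt K\le\tau .
$$

Each stage after Proposition 3 uses space logarithmic in the size of the graph, which is $O(\log^2S)$. ∎

### D.2 Proof of Corollary 5

The function $\rho$ is 1-Lipschitz. If $\|y-x^*(G)\|\le\tau$, then $\rho(y)\le2\tau$ when the output is 0 and $\rho(y)\ge3\tau$ when it is 1. This test is in NC. By [F2], the graph $G$ can be built with polylogarithmic depth and quasi-polynomial work. A function that is polylogarithmic (or quasi-polynomial) in $m$ is also polylogarithmic (or quasi-polynomial) in $S$.

Part (a) now follows from Theorem 4(b) and [F3]. Part (b) follows from Theorem 4(a) with $\varepsilon=S^{-c_0}$.

For part (c), answer each oracle call by the randomized algorithm in [F1]. Repeat it in parallel and keep the best matching, so that all calls succeed with high probability. This multiplies the depth by $\mathrm{polylog}(S)$, and the work stays quasi-polynomial. ∎

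### D.3 Proof of Remark 2

Choose $\mu>0$ such that $\varphi(t)-\mu t^2$ is convex. Fix an integer $B\ge1$ with $\max\varphi-\min\varphi\le\mu B$. The function $\psi(t)=\varphi(t)+\varphi(1-t)$ satisfies $\psi(t)\ge\psi(\frac12)+2\mu(t-\frac12)^2$.

The objective at $x^\ell$ equals $\sum_{e\in E_0}\varphi(x_e)+\ell\sum_{e\in R}\psi(x_e)$. If some point has $\mathrm{viol}=0$, comparison with that point shows that the minimizer has $\mu\rho^2\le\mu Bm_0$. The lower bound on $\rho$ in Section D.1 holds for all points of the polytope. It therefore suffices to multiply $\ell$ and $\tau^2$ by $B$. ∎

## E Capacities and weighted projections

### E.1 Proof of Theorem 6

An *addition* $s+s'=s''$ can be written as two triple equations, $s+s'+\bar s''=1$ and $s''+\bar s''+0=1$. Put $\kappa=\lceil\log U\rceil$ and $\sigma=2^{-\kappa-r}$. We build a triple system as follows.

1. Impose $o_0+0+0=1$ and the additions $o_t+o_t=o_{t-1}$ for $t=1,\dots,\kappa+r$. These force $o_t=2^{-t}$, and in particular $o_{\kappa+r}=\sigma$.
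2. For each $j$ impose $u_j+u_j'=o_\kappa$ and $u_j+\bar u_j+0=1$. The variable $u_j$ represents $\sigma y_j$, and the first equation says that $0\le y_j\le2^r$.
3. In each row of $Au=\sigma b$, move terms so that all coefficients are non-negative. Add $\sigma$ to both sides so that neither is empty. Compute each side from the $u_j$ and $o_{\kappa+r}$ by additions, using repeated doubling for the coefficients. Equate the two results by an addition $s+0=s''$.

The system has $O(L)$ equations. For $y\in Q$, every value computed in step 3 lies in $[0,U2^{-\kappa}]\subseteq[0,1]$. All variables are determined by $u$. Hence $s\mapsto u/\sigma$ is a bijection from the set of solutions onto $Q$.

Apply Theorem 2 with the sparse layout, and take $G=G_1$. For each $e\in R$ the two corresponding edges of $N$ carry $1-x_e$ and $x_e$. Both are at most $\frac12$ exactly when $x_e=\frac12$. Together with Theorem 2(c), this shows that for $x\in P(G_0)$

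$$
x^1_N\le\tfrac12\mathbf 1\iff\mathrm{viol}(x)=0\iff x^1\in[0,\tfrac12]^E . \tag{6}
$$

Let $f_j$ be the edge $e_i$ of the variable $\bar u_j$. On the set described by (6) we have $x_{f_j}=(1-\bar u_j)/2=\sigma y_j/2$. The theorem follows from Theorem 2(a), with $\lambda=2/\sigma$. ∎

### E.2 Proof of Corollary 7

**(a)** A packing of value 2 exists exactly when $P(G)\cap[0,\frac12]^E\neq\emptyset$. This can be decided in polynomial time by the ellipsoid method [16].

If $Ay=b$, $y\ge0$ is feasible, it has a basic solution. By Cramer's rule, the entries of this solution are at most the product of $1+|a|$ over all entries $a$ of $A$ and $b$. So we can take $r$ to be the total bit length of the non-zero entries and apply Theorem 6. The construction also works in logarithmic space, so [F3] gives P-hardness.

**(b)** Take the graph from Theorem 6, with weight $M$ on $N$ and weight 1 elsewhere. Since $Q\ne\emptyset$, the optimal value is at most $m/4$. By (2) and the Cauchy–Schwarz inequality, the minimizer has $\mathrm{viol}\le m/\sqrt M$.

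Let $\hat x$ be within distance $1/M$ of the minimizer. By Theorem 2(b), every residual of $s(\hat x)$ is at most

$$
\eta=12\Delta m/\sqrt M+6/M .
$$

Each addition then has error at most $2\eta$, and induction gives $|o_t-2^{-t}|\le2\eta$.

Suppose that a chain of additions computes a non-negative integer combination of its inputs, with coefficient sum $C$. By induction on $C$, its error is at most $2\eta(C-1)$. Including the error in $o_{\kappa+r}$, each side in step 3 has error at most $4U\eta$. Thus $y=u/\sigma$ satisfies

$$
\|Ay-b\|_\infty\le10U\eta/\sigma,\qquad0\le y_j\le2^r+4\eta/\sigma .
$$

We have $\Delta,m=O(L)$ and $1/\sigma\le2^{r+1}U$. So both errors are at most $\varepsilon$ for some $M$ with $\log M=O(r+\log(LU/\varepsilon))$.

**(c)** Apply Theorem 6 to $Q=\{y:\langle a,y\rangle=1,\ 0\le y\le1\}$. Let $D=P(G)+\mathbb R^E_+$. Intersect $D$ with the affine subspace in which all coordinates other than $f_1,\dots,f_d$ equal $\frac12$. Any point of $P(G)$ dominated by a point of this section satisfies (6). Hence the section equals

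$$
\lambda^{-1}(Q+\mathbb R^d_+)=\{\xi\in\mathbb R^d_+:\langle a,\xi\rangle\ge1/\lambda\}.
$$

This polyhedron is full-dimensional, and $\langle a,\xi\rangle\ge1/\lambda$ defines one of its facets. It is also described by the restrictions of the facet inequalities of $D$. So one of these restrictions is a positive multiple of $\langle a,\xi\rangle\ge1/\lambda$. Taking $a=(1,2^k)$ gives the last claim. ∎
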